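# Minimax Regret Exponents under Unknown Non-Degenerate Lipschitz Feature Maps via Blind Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embeddings make it possible to optimize a function of a few unknown linear features without learning those features. We show that linearity is not needed, and neither is differentiability. Let $f=g\circ\varphi$, where $g$ is an arbitrary $s$-Hölder function of $k$ variables and $\varphi:\mathbb R^D\to\mathbb R^k$ is an unknown map that is Lipschitz and non-degenerate near a maximizer. For every $s$ and $k$, we obtain simple regret $T^{-s/k+o(1)}$ from $T$ exact evaluations. With noise, we obtain simple regret $T^{-s/(2s+k)+o(1)}$ and cumulative regret $T^{(s+k)/(2s+k)+o(1)}$. These exponents are optimal even when $\varphi$ is known. The bounds are uniform in $D$ when the non-degeneracy is uniform, the maximizer has bounded norm, and the Lipschitz condition holds in a seminorm of bounded Gaussian mean. The algorithm uses only isotropic perturbations and selection. Its analysis shows that a zero of a polynomial can be approximated with subpolynomially many queries and no access to coordinates. The proof is by compactness and gives no effective constants.

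## 1. Introduction

Consider a function $f:\mathbb R^D\to[0,1]$ that is available only through expensive, possibly noisy, evaluations. We wish to find a point whose value is close to
$$f^\star=\max_x f(x).$$
Two kinds of structure help. Smoothness lets one interpolate between evaluations, and low intrinsic dimensionality reduces the space to be covered. For functions of $k$ variables with $s$ derivatives, the best possible regret after $T$ exact evaluations is of order $T^{-s/k}$ (Novak, 1988). Bull (2011) proved the corresponding result for Bayesian optimization.

Wang, Hutter, Zoghi, Matheson and de Freitas (2016) observed that when $f$ depends on $k$ linear features, the features need not be identified. Their algorithm, REMBO, optimizes over a random $d$-dimensional subspace and projects each query onto the feasible box. Their regret analysis leaves out two situations. The first is $d>k$, where the embedded objective has flat directions. The second is the projection itself. It turns the linear features into piecewise linear ones, with unknown pieces whose number grows with $D$. In both situations, a smooth function of few variables is observed through an unknown map $\varphi$. This raises a general question: **can the smoothness of $g$ be exploited when we only see $g\circ\varphi$, and $\varphi$ is unknown and not smooth?**

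Later work on linear features has learned the subspace (Djolonga, Krause, & Cevher, 2013), modified the projection (Binois, Ginsbourger, & Roustant, 2020), or replaced it by constraints (Letham, Calandra, Rai, & Bakshy, 2020; Cartis, Massart, & Otemissov, 2020). Nonlinear maps are usually fitted from data (Snoek, Swersky, Zemel, & Adams, 2014; Moriconi, Deisenroth, & Kumar, 2020; Long, Cartis, & Fink Shustin, 2025). Picheny, Vakili and Artemev (2019) treat order-preserving warps, and Augustinsson and Bridges (2026) prove regret bounds for a finite library of differentiable warps. Optimistic tree methods need very little regularity (Bubeck, Munos, Stoltz, & Szepesvári, 2011; Bartlett, Gabillon, & Valko, 2019), but their worst-case bounds gain nothing from derivatives beyond the second.

Estimation theory suggests a negative answer, because rates for composite functions depend on both components (Juditsky, Lepski, & Tsybakov, 2009). If $\varphi$ is merely Lipschitz, then wherever $\nabla g\ne0$, approximating $f$ is as hard as approximating a general Lipschitz function of $D$ variables. The worst-case error of any surrogate is then at least of order $T^{-1/D}$.

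We prove that for optimization the answer is positive, for every $s$ and $k$ and without any convexity. If $\varphi$ is Lipschitz and non-degenerate near a maximizer, in the sense of Definition 1, then the minimax exponents of simple and cumulative regret are those of $g$ alone (Theorem 2). To our knowledge, this was not known for general $g$ and $s$ even when $D=k$ and $\varphi$ is bi-Lipschitz. For REMBO's embedded problem, it follows that neither surplus dimensions nor the projection change the exponents at a non-degenerate maximizer (Corollary 3). Our algorithm does not use a Gaussian process, and we make no claim about expected improvement.

## 2. Regret in Blackbox Optimization

An algorithm with budget $T$ chooses $x_1,\dots,x_T$ sequentially and returns a point $\hat x$. It observes either $f(x_t)$ itself, or $f(x_t)$ plus independent centered 1-sub-Gaussian noise. Its *simple regret* is $f^\star-f(\hat x)$, and its *cumulative regret* is $\sum_t(f^\star-f(x_t))$.

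For $s>0$, put $n=\lceil s\rceil-1$. We write $\|g\|_{C^s}\le L$ if the derivatives of $g:\mathbb R^k\to\mathbb R$ up to order $n$ are bounded by $L$, and those of order $n$ are $(s-n)$-Hölder with constant $L$. Throughout, $|\cdot|$ is the Euclidean norm and $\xi$ is a standard Gaussian vector in $\mathbb R^D$.

The unit ball of $\mathbb R^k$ holds order $\epsilon^{-k/s}$ disjoint bumps of height $\epsilon$ and bounded $C^s$ norm. Hiding one of them gives the standard lower bounds
$$T^{-s/k},\qquad T^{-s/(2s+k)},\qquad T^{(s+k)/(2s+k)}\tag{1}$$
for exact simple regret, noisy simple regret and noisy cumulative regret, up to constants (see Novak, 1988; Wang, Balakrishnan, & Singh, 2018; Liu, Wang, & Singh, 2021). For large $s$, the methods known to attain these rates fit polynomials or kernels, so they use the coordinates in which $g$ is smooth.

## 3. Optimization through an Unknown Feature Map

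We first make the assumptions on the feature map precise.

**Definition 1.** Let $L\ge1$. A measurable function $f:\mathbb R^D\to[0,1]$ belongs to $\mathcal F_D(k,s,L)$ if it has a maximizer $x^\star$ with $|x^\star|\le L$, and there is a seminorm $\|\cdot\|$ with $\mathbb E\|\xi\|\le L$ such that $f=g\circ\varphi$ on $U=\{x:\|x-x^\star\|\le1\}$, where

1. $g:\mathbb R^k\to\mathbb R$ satisfies $\|g\|_{C^s}\le L$;
2. $|\varphi(x)-\varphi(x')|\le L\|x-x'\|$ for all $x,x'\in U$;
3. for some $k$-dimensional subspace $V$, we have $|\varphi(x)-\varphi(x')|\ge|x-x'|/L$ whenever $x,x'\in U$ and $x-x'\in V$.

The algorithm is not given $g$, $\varphi$, $V$ or the seminorm.

Linear effective dimensionality is the case $\varphi(x)=\Phi^\top x$, where $\Phi$ has orthonormal columns. Here $\|x\|=|\Phi^\top x|$ has Gaussian mean at most $\sqrt k$ in any dimension. The definition also covers every bi-Lipschitz warp of $\mathbb R^k$. It covers $\varphi(x)=\Phi^\top x+b(Mx)$ as well, where $b$ is any $\frac12$-Lipschitz map and $M$ has operator norm at most 1 and bounded Frobenius norm. Some condition like the third is necessary, since every Lipschitz function can be written as $g\circ\varphi$ with $k=1$ and $g$ smooth.

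**Theorem 2.** Fix $k$, $s$, $L$ and $\theta>0$. For each observation model there are an algorithm and a threshold $T_0$, neither depending on $D$, with the following property. For every $D$, every $f\in\mathcal F_D(k,s,L)$ and every $T\ge T_0$, with probability at least $1-1/T$:

* with exact evaluations, the simple regret is at most $T^{-s/k+\theta}$;
* with noisy evaluations, the simple regret is at most $T^{-s/(2s+k)+\theta}$ and the cumulative regret is at most $T^{(s+k)/(2s+k)+\theta}$.

*Proof.* See Appendix A. ∎

For $L\ge\sqrt k$ and $D\ge k$, the class contains the bump functions behind (1), so none of the exponents can be improved. By comparison, random search guarantees the exponent $\min\{s,2\}/k$ with exact evaluations. If $g$ lies in the RKHS of a squared exponential kernel, as in Wang et al. (2016), then the theorem applies with every $s$.

### 3.1 Random Embeddings with Projection

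Let $f(x)=g(\Phi^\top x)$ take values in $[0,1]$ on $\mathcal X=[-1,1]^D$, with $\|g\|_{C^s}\le L$. Given $A\in\mathbb R^{D\times d}$ with $d\ge k$, REMBO optimizes $g(\varphi(y))$ over $y$. Here $\varphi(y)=\Phi^\top p_{\mathcal X}(Ay)$, and $p_{\mathcal X}$ is the projection onto the box.

**Corollary 3.** Suppose that $g\circ\varphi$ has a maximizer $y^\star$ with $|y^\star|\le L$. Suppose also that there is $W\in\mathbb R^{d\times k}$ with $\|W\|_{\rm op}\le L$ such that, within distance $1/L$ of $y^\star$, the Jacobian $J$ of every affine piece of $\varphi$ satisfies
$$\|J\|_{\rm op}\le L,\qquad\|JW-I\|_{\rm op}\le\tfrac12 .$$
Then the bounds of Theorem 2 hold for the embedded objective, with $T_0$ depending only on $k,s,L,d,\theta$.

*Proof.* Take the seminorm $L|y|$ and $V=\operatorname{Im}W$. If $y-y'=Wu$, integration along the segment gives $|\varphi(y)-\varphi(y')|\ge|u|/2\ge|y-y'|/(2L)$. So Definition 1 holds with constant $2L\sqrt d$. ∎

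Like the regret theorem of Wang et al., this statement concerns the optimum within the embedding. The number of affine pieces does not enter, and $d$ does not enter the exponents.

### 3.2 Blind Search

Perturbing $x$ by $r\xi$ moves $\varphi(x)$ a distance of order $r$ in a direction that we cannot observe. The next definition isolates this ability. We write $\Lambda=\log^2(1/\epsilon)$.

**Definition 4.** An *$\epsilon$-instance* consists of a polynomial $F$ on $\mathbb R^k$, of degree at most $n$ and with coefficients in $[-1,1]$, and a set of *handles*. Each handle $p$ has a hidden position $u(p)\in\mathbb R^k$ and a visible reading $\hat F(p)$. For all rationals $0\le\lambda\le\lambda'\le1$, it also has a list $N_{\lambda,\lambda'}(p)$ of at most $2\Lambda\epsilon^{-k(\lambda'-\lambda)}$ handles. We require:

* **(B1)** $|\hat F(p)-F(u(p))|\le3\epsilon+\frac12|F(u(p))|$;
* **(B2)** all positions in $N_{\lambda,\lambda'}(p)$ are within $\Lambda\epsilon^\lambda$ of $u(p)$;
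* **(B3)** every point within $\epsilon^\lambda$ of $u(p)$ is within $\epsilon^{\lambda'}$ of a position in $N_{\lambda,\lambda'}(p)$.

A *search* maps a handle to a list of handles, and a *score* maps a handle to a number. Both are finite programs, built by the following rules.

* The identity and each $N_{\lambda,\lambda'}$ are searches. So are unions and compositions of searches. If $S$ is a search and $E$ is a score, then $\operatorname{best}(S,E)$ is the search that keeps only the first output of $S$ with the highest score.
* The constant 1 and $\min\{1,\log_\epsilon|\hat F(p)|\}$ are scores. So are rational linear combinations, maxima and minima of scores, and $p\mapsto\max_{q\in S(p)}E(q)$.

There are countably many programs. The *cost* of a program is the infimum of those $c$ such that it touches at most $\epsilon^{-c}$ handles for all small $\epsilon$, given arbitrary readings and lists of the stated length.

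**Theorem 5.** For all $k$, $n$ and $\eta\in(0,1)$, there are a search $S$ of cost less than $\eta$ and an $\epsilon_0>0$ with the following property. Consider any $\epsilon$-instance with $\epsilon<\epsilon_0$ in which $|F|\le\epsilon$ somewhere in the closed unit ball. If $u(p_0)=0$, then $S(p_0)$ contains a handle $q$ with $|F(u(q))|\le\epsilon^{1-\eta}$.

*Proof.* See Appendix B. ∎

To see the difficulty, take $F=u_1^2+\delta^2(u_2-c)^2$ with $\delta$ tiny. Almost every sizeable perturbation leaves the valley $u_1=0$, so progress along the valley needs an inner search that returns to its floor. In higher degree, valleys can contain further valleys. Decoy valleys can also run so close to the right one that the inner search cannot control which it lands in. The proof shows that, at almost every scale, the neighborhood of a zero contains a feature that identifies it and that a simpler search can detect.

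Algorithm 1 applies Theorem 5 to the Taylor polynomials of $g$, and locates $f^\star$ by bisection.

> **Algorithm 1.** Blind search with bisection.
>
> *Input:* budget $T$, exponent $\eta$, the search $S$ of Theorem 5, final accuracy $\epsilon_T$.
>
> 1. Set $[a_-,a_+]=[0,1]$, $\hat x=0$ and $r_0=1/(48L^4)$.
> 2. Let $a$ be the midpoint and $\Delta$ the length of $[a_-,a_+]$. Set $\epsilon=\min\{T^{-\eta},(\Delta/48)^{1/(1-\eta)}\}$. If $\epsilon<\epsilon_T$, spend the remaining budget at $\hat x$ and return it.
> 3. Set $r_1=\epsilon^{1/s}/\Lambda^2$. Draw $\lceil\Lambda r_1^{-k}\rceil$ independent starting points $r_0\xi$.
> 4. Run $S$ from each of them. When first needed, $N_{\lambda,\lambda'}(x)$ is drawn as $\lceil\Lambda\epsilon^{-k(\lambda'-\lambda)}\rceil$ independent points $x+r_1\epsilon^\lambda\xi$. The reading at $x$ is $\hat f(x)-a$, where $\hat f(x)$ is the exact value or the sample mean described in Appendix A.
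> 5. If a point drawn in this round has reading at least $-5\epsilon^{1-\eta}$, store it as $\hat x$ and raise $a_-$ by $\Delta/4$. Otherwise lower $a_+$ by $\Delta/4$. Return to step 2.

**Remark 6.** Theorem 5 does not say which search works. With exact evaluations this does not matter. Enumerate the tuples $(k,s,L,\eta,S)$ with rational numerical entries, run the $i$th with budget $\lfloor T/(2i^2)\rfloor$, and return the best point seen. This single algorithm needs no parameters. On every class $\mathcal F_D(k,s,L)$, it has simple regret $T^{-s/k+o(1)}$ with probability tending to one.

## 4. Conclusion

An unknown Lipschitz feature map that is non-degenerate near the optimum does not change the minimax exponents of blackbox optimization, although it destroys those of function approximation. The principle behind random embeddings, that one can optimize through a map without learning it, therefore extends to nonlinear and non-smooth maps.

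The result is asymptotic, and Algorithm 1 is not proposed for practical use. It remains open whether $T^\theta$ can be replaced by a polylogarithmic factor, and whether a simple model-based method attains the same exponents.

## Appendix A. Proof of Theorem 2

We first check that Gaussian perturbations spread over the feature space.

**Lemma 7.** There is $c=c(k,L)>0$ such that the following hold for all $\delta\in(0,1]$.

(a) If $\|x-x^\star\|\le\frac12$, $0<r\le r_0$ and $|u-\varphi(x)|\le r$, then
$$\mathbb P\big(\|r\xi\|\le\tfrac14,\ |\varphi(x+r\xi)-u|\le\delta r\big)\ge c\delta^k.$$

(b) $\mathbb P\big(\|r_0\xi-x^\star\|\le\frac14,\ |\varphi(r_0\xi)-\varphi(x^\star)|\le\delta r_0\big)\ge c\delta^k$.

*Proof.* Split $\xi=\xi_V+\xi_\perp$ along $V$ and $V^\perp$. Jensen's inequality gives $\mathbb E\|\xi_\perp\|\le L$, and also $\|z\|\le2L|z|$ for all $z$. With probability at least $\frac14$, we have $\|\xi_\perp\|\le2L$ and $|\langle\xi_\perp,x^\star\rangle|\le4L$. Fix such a $\xi_\perp$ and put $x_1=x+r\xi_\perp$. Then $|\varphi(x_1)-u|\le3L^2r$.

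For $z\in V$ with $|z|\le5L^3r$, we have $\|r\xi_\perp+z\|\le12L^4r\le\frac14$. On this ball, $z\mapsto\varphi(x_1+z)$ is continuous and injective, so it is open on the interior by invariance of domain. It sends the sphere $|z|=4L^3r$ to distance at least $4L^2r$ from $\varphi(x_1)$. It therefore takes the value $u$ at some $z_0$ inside that sphere. The event $|r\xi_V-z_0|\le\delta r/(2L^2)$ has probability at least $c\delta^k$, which proves (a).

For (b), use the same event with $x=x^\star$, $u=\varphi(x^\star)$ and $r=r_0$. On it, $|\langle\xi,x^\star\rangle|$ is bounded in terms of $L$. Hence the density of $r_0\xi$ relative to that of $x^\star+r_0\xi$ is bounded below on the corresponding set. ∎

*Proof of Theorem 2.* Let $\eta$ be small in terms of $k,s,\theta$. Take $\epsilon_T=T^{-1/(k/s+3\eta)}$ for exact evaluations, and $\epsilon_T=T^{-1/(2+k/s+3\eta)}$ for noisy ones. There are $O(\log T)$ rounds. Each has $\epsilon_T\le\epsilon\le T^{-\eta}$ and, for large $T$, draws at most $\epsilon^{-k/s-2\eta}$ points. We call an event *negligible* if its probability is at most $\mathrm{poly}(T)e^{-c\Lambda}$. All negligible events below together have probability less than $1/T$ for large $T$.

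**Readings.** With noise, evaluate $x$ repeatedly until the mean $\hat f$ of $j$ samples satisfies $\sqrt{\Lambda/j}\le\max\{\epsilon,|\hat f-a|/3\}$. Outside a negligible event, each running mean is within $\sqrt{\Lambda/j}$ of $f(x)$. Then
$$|\hat f(x)-f(x)|\le\epsilon+\tfrac12|f(x)-a|,\qquad j\le\frac{17\Lambda}{\max\{\epsilon,|f(x)-a|\}^2}.\tag{2}$$
With exact evaluations, the first inequality is trivial. In both cases, a point accepted in step 5 has $f\ge a-12\epsilon^{1-\eta}\ge a_-+\Delta/4$.

**If $a\le f^\star$, some point is accepted.** By Lemma 7(b), outside a negligible event there is a starting point $p_0$ with $\|p_0-x^\star\|\le\frac14$ and $|\varphi(p_0)-\varphi(x^\star)|\le r_1$. If $f(p_0)\ge a$, then $p_0$ itself qualifies. Suppose $f(p_0)<a$.

Give each point $x$ in the run from $p_0$ the position $u(x)=(\varphi(x)-\varphi(p_0))/r_1$. Let $F$ be the degree-$n$ Taylor polynomial at 0 of $u\mapsto g(\varphi(p_0)+r_1u)-a$. Its coefficients lie in $[-1,1]$ for large $T$.

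By Gaussian concentration, outside a negligible event all perturbations satisfy $\|\xi\|\le\Lambda/L$. Each point of the run is reached in a bounded number of steps. Hence the run stays in $\|x-x^\star\|\le\frac12$, condition (B2) holds, and all positions have norm $O(\Lambda)$. On this range the Taylor error is $O((\Lambda r_1)^s)\le\epsilon$. Together with (2), this gives (B1).

For (B3), put $\delta=\epsilon^{\lambda'-\lambda}$ and cover the relevant ball by $O(\delta^{-k})$ balls of relative radius $\delta/2$ centered in it. By Lemma 7(a), the event that the list misses one of them is negligible.

The run is therefore part of an $\epsilon$-instance, which we complete with exact readings and exact nets. The function $g$ equals $a$ somewhere on the segment from $\varphi(p_0)$ to $\varphi(x^\star)$, so $|F|\le\epsilon$ at a point of the unit ball. Theorem 5 yields a point with $|F|\le\epsilon^{1-\eta}$. Its reading is at least $-5\epsilon^{1-\eta}$.

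**Regret.** The two steps above maintain $a_-\le f(\hat x)\le f^\star\le a_+$. The final simple regret is thus at most $48\epsilon_T^{1-\eta}$. By (2) and the choice of $\epsilon_T$, the rounds fit within the budget.

With noise, each sample at $x$ costs at most $|f(x)-a|+\Delta$, and $\Delta/\epsilon\le48T^\eta$. By (2), each point drawn costs $O(\Lambda T^\eta/\epsilon)$ in total. The cumulative regret is therefore
$$O\big(T^\eta\epsilon_T^{-1-k/s-2\eta}\log^3T+T\epsilon_T^{1-\eta}\big).$$
Taking $\eta$ small enough gives all three bounds. ∎

## Appendix B. Proof of Theorem 5

We pass to a limit in which only powers of $\epsilon$ matter (B.1 and B.2), and classify balls by what can be seen inside them (B.3). Section B.4 proves that the path to any point is marked by detectable features, and B.5 turns these features into a search.

### B.1 Passing to a Valued Field

Suppose the theorem fails. Enumerate the searches of cost less than $\eta$. The union of the first $i$ is again such a search, so it fails in some $\epsilon_i$-instance with $\epsilon_i<1/i$. Take an ultraproduct of these instances over a non-principal ultrafilter on $\mathbb N$. We obtain one instance over the hyperreals, with $\epsilon$ infinitesimal, in which *every* search of cost less than $\eta$ fails.

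A set is *internal* if it is an ultraproduct of sets. We use *saturation*: countably many internal sets with the finite intersection property have a common point. Call the smallest first index $\lambda$ of a list used by a program its *reach* (1 if there is none). There are countably many searches, and the cost of a finite union is the largest of the costs. Saturation therefore gives the following.

**(U)** Let $\mathcal P$ be a countable intersection of internal sets of handles. Suppose that success means outputting a handle that satisfies a given internal condition, which may involve the starting handle. If from each $p\in\mathcal P$ some search of cost at most $c$ and reach at least $\lambda$ succeeds, then one such search succeeds from all $p\in\mathcal P$.

Let $\mathbb K$ be the ring of hyperreals bounded by some $\epsilon^{-j}$, $j\in\mathbb N$, modulo those bounded by every $\epsilon^j$. This is a real closed field (Lightstone & Robinson, 1975). The standard part of $\log_\epsilon|\cdot|$ is a valuation $v$ with value group $\mathbb R$ and convex valuation ring $\mathcal O$. For vectors, $v$ is the minimum over coordinates.

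A *ball of depth* $\lambda\in[0,1]$ is a set
$$B(p,\lambda)=\{q:v(q-p)\ge\lambda\},\qquad p\in\mathcal O^k.$$
The *color* of $p$ is $\chi(p)=\min\{1,v(F(p))\}$. It is constant on balls of depth 1.

We consider only handles with positions in $\mathcal O^k$, and use the same letter for a handle and its position. By (B1), the score $\min\{1,\log_\epsilon|\hat F|\}$ has standard part $\chi$. By (B2) and (B3),
$$N_{\lambda,\lambda'}(p)\subseteq B(p,\lambda),\quad\text{and }N_{\lambda,\lambda'}(p)\text{ meets }B(y,\lambda')\text{ whenever }v(y-p)>\lambda.\tag{3}$$

### B.2 Preliminary Results

"Definable" refers to the language of ordered valued fields, including the value group. The letter $K$ denotes a countable real closed subfield of $\mathbb K$ that contains $\epsilon$ and the coefficients of $F$. Its value group $\Gamma$ is countable and contains $\mathbb Q$. We quote four known results.

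**(F1)** (Cherlin & Dickmann, 1983.) Every $K$-definable subset of $\mathbb K^m$ is a Boolean combination of conditions $P>0$ and $v(P)\ge v(Q)$, with $P,Q$ polynomials over $K$. Every real closed subfield containing $\epsilon$ is an elementary substructure of $\mathbb K$.

**(F2)** (van den Dries, 1997, Theorem B.) Every $K$-definable subset of a power of the value group is *semilinear over $\Gamma$*. That is, it is a Boolean combination of linear inequalities with rational coefficients and constants in $\Gamma$. By compactness, this holds uniformly in definable families. Since a divisible ordered group with a nonzero constant eliminates imaginaries, the members of such a family can be definably coded by tuples in the value group, with equal sets getting equal codes.

**(F3)** (van den Dries, 1997, Proposition 5.8.) A definable map from the residue field to the value group has finite image. By induction on the number of variables, the same holds for maps between their powers.

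**(F4)** (Halupczok, 2014, Theorem 4.12 and Section 3.1.) Over a Henselian field of residue characteristic 0, and in particular over any real closed field between $K$ and $\mathbb K$, affine $k$-space has a definable partition $\Sigma_0,\dots,\Sigma_k$ with $\dim\Sigma_d\le d$ and the following property. For each ball $B\subseteq\Sigma_d\cup\dots\cup\Sigma_k$, there are a $d$-dimensional subspace $V$, a projection $\pi$ onto $d$ coordinates that preserves $v$ on $V$, and a definable isometric bijection $\beta:B\to B$ with $\pi\circ\beta=\pi$. Both $\chi\circ\beta^{-1}$ and $\beta(\Sigma_d\cap B)$ are invariant under translations by $V$ within $B$.

Let $w>0$ have valuation $\omega\notin\Gamma$. Then every nonzero polynomial in $w$ over $K$ has a single dominant monomial, so (F1) gives:

**(G)** A $K$-definable property of $w$ holds for all $w'>0$ with $v(w')$ close enough to $\omega$.

Let $K'$ be the real closure of $K(w)$ in $\mathbb K$. It has the same residue field as $K$, and its value group is $\Gamma\oplus\mathbb Q\omega$. The finite sums $\sum_qc_qw^q$, with $c_q\in K$ and $q\in\mathbb Q$, are dense in $K'$. Indeed, they are dense in their fraction field by geometric series. That field has real closed residue field and divisible value group, so its Henselization is $K'$. Finally, a field with a rank-one valuation is dense in its Henselization.

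An *isomorphism* of balls is a color-preserving isometric bijection. We use (F4) only through the next lemma.

**Lemma 8.** Over $\mathbb K$ or $K'$, balls can be given bounded non-negative integer *ranks* that do not increase on passing to sub-balls, such that every ball $B$ has a coordinate projection $\pi$ with the following properties. A sub-ball is called *full* if it has the rank of $B$.

(a) For $y,z\in B$, there is an automorphism $\alpha$ of $B$ with $\pi(\alpha z)=\pi(y)$ and $v(\alpha z-z)\ge v(y-z)$.

(b) Each fiber of $\pi$ in $B$ has a point that lies in every full sub-ball meeting that fiber.

(c) Full sub-balls of equal depth are isomorphic.

*Proof.* Let $d$ be least with $B\cap\Sigma_d\ne\emptyset$, and take $V,\pi,\beta$ from (F4). Conjugating translations along $V$ by $\beta$ gives the automorphisms in (a). They preserve $\Sigma_d$ and permute the fibers transitively.

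Since $\dim\Sigma_d\le d$, all fibers contain the same finite number $j\ge1$ of points of $\Sigma_d$. By (F1), finite sets in a definable family have bounded size, so $j$ is bounded uniformly in $B$. Choose $V,\pi,\beta$ to minimize $j$, and rank $B$ by the pair $(k-d,j)$ in lexicographic order.

A sub-ball with the same $d$ inherits $V$, $\pi$ and a translate of $\beta$, so ranks do not increase. A full sub-ball contains all $j$ points of $\Sigma_d$ in each fiber that it meets. This gives (b). It also gives (c), after moving both sub-balls so that they meet the same fiber. ∎

### B.3 Types of Balls

We compare balls by a back-and-forth game in the style of Ehrenfeucht and Fraïssé. Let $B,B'$ have the same depth $\lambda$. Write $B\equiv_0B'$ if $\lambda<1$, or if $\lambda=1$ and their colors agree. Write $B\equiv_{m+1}B'$ if for each $p\in B$ there is $p'\in B'$ such that
$$B(p,\mu)\equiv_mB(p',\mu)\quad\text{for all }\mu\in[\lambda,1],$$
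and the same holds with $B$ and $B'$ exchanged. These are definable equivalence relations, each refining the previous one. Isomorphic balls satisfy all of them.

**Lemma 9.** For some $M$, the relation $\equiv_M$ implies $\equiv_m$ for every $m$.

*Proof.* We induct on the sum of the two ranks, which is bounded. Suppose that $M$ works for sums less than $r$. Let $B\equiv_{M+2}B'$ have rank sum $r$, with $\operatorname{rank}B'\le\operatorname{rank}B$.

We claim that $C\equiv_MC'$ implies $C\equiv_{M+1}C'$ for all sub-balls $C\subseteq B$ and $C'\subseteq B'$. By induction, we may assume that both are full. There is a ball $C''\subseteq B'$ with $C''\equiv_{M+1}C$. If $C''$ is full, it is isomorphic to $C'$. Otherwise the pair $C''\equiv_MC'$ has rank sum less than $r$. In both cases $C''\equiv_{M+1}C'$, which proves the claim.

By induction on $m\ge M$, it follows that $\equiv_m$ implies $\equiv_{m+1}$ on all such pairs. So $M+2$ works for sum $r$. ∎

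Each $\equiv_m$ has a definable complete invariant with values in a power of $\mathbb R$. To pass from $m$ to $m+1$, use (F2) twice: code the level-$m$ invariant of $B(p,\mu)$ as a function of $\mu\in[\lambda,1]$, and then code the set of these codes for $p\in B$. We fix such an invariant for $\equiv_M$, definable over every $K$, and call it the *type*.

The *chain* of $p$ is the function $c_p(\mu)=\operatorname{type}B(p,\mu)$. The value $c_p(1)$ determines $\chi(p)$. Lemma 9 gives:

**(T)** If $c_p(\lambda)=c_q(\lambda)$, then for each $p'\in B(p,\lambda)$ there is $q'\in B(q,\lambda)$ with $c_{q'}=c_{p'}$ on $[\lambda,1]$.

By (F2), chains are piecewise affine with boundedly many pieces. We use the following terms.

* A *breakpoint* of a chain is a depth in $(0,1)$ on no neighborhood of which the chain is affine.
* The *height* $\operatorname{ht}B(p,\lambda)$ is the largest number of breakpoints in $(\lambda,1)$ of a chain $c_q$ with $q\in B(p,\lambda)$. It is bounded, depends only on the type and the depth, and does not increase on sub-balls.
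* The *germ* of $q$ at $\nu<1$ is the affine function that agrees with $c_q$ just after $\nu$. Its height is $\operatorname{ht}B(q,\mu)$ for $\mu$ slightly larger than $\nu$.
* A point $q$ *leaves $x$ at $\nu$* if $c_q=c_x$ on some interval $(\nu-\delta,\nu]$ but their germs at $\nu$ differ.

For $q\in B(x,\nu)$, the germ at $\nu$ depends only on the residue of $(q-x)/w$, where $w$ is any fixed element of valuation $\nu$. By (F3), *only finitely many germs at $\nu$ occur in $B(x,\nu)$*.

Next we describe types by quantities that scores can approximate. This is a quantitative analogue of the modal characterization of Hennessy and Milner (1985). For rational $\lambda\in(0,1)$, the *$\lambda$-observables* are the functions generated from $\chi$ and 1 by rational linear combinations, maxima, minima, and the operation
$$\Diamond\psi(p)=\sup_q\min\Big\{\psi(q)_+,\ \big(\min\{v(q-p),1\}-\lambda\big)_+\Big\}.$$
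There are countably many of them. Each $\psi$ is the standard part of an internal function $\tilde\psi$, obtained by writing $\log_\epsilon|\cdot|$ for $v$ and taking suprema over $|q-p|\le1$.

**Lemma 10.** (a) We have $c_p=c_q$ on $(\lambda,1]$ if and only if all $\lambda$-observables agree at $p$ and $q$.

(b) For fixed $x$ and $\mu\in(\lambda,1]$, the set $G_\mu=\{p:c_p=c_x\text{ on }(\lambda,\mu]\}$ is given by countably many internal conditions.

(c) Two chains that agree on an interval $(\mu-\delta,\mu)$ also agree at $\mu$.

*Proof.* The forward direction of (a) follows from (T) by induction on the observable. For the converse, write $p\approx q$ if all $\lambda$-observables agree. Let $p\approx q$ and $p'\in B(p,\nu)$, with $\nu\in(\lambda,1]$.

Given observables $\psi_1,\dots,\psi_j$, choose rationals $a_i$ within $1/j$ of $\psi_i(p')$, and put $\psi=2-j\max_i|\psi_i-a_i|$. Then $\Diamond\psi(q)=\Diamond\psi(p)\ge\nu-\lambda$. So some $q'$ has $v(q'-q)\ge\nu-1/j$ and $|\psi_i(q')-\psi_i(p')|\le3/j$ for all $i\le j$. Saturation gives $q'\in B(q,\nu)$ with $q'\approx p'$. Induction on $m$ now shows that $p\approx q$ implies $B(p,\nu)\equiv_mB(q,\nu)$ for all $\nu\in(\lambda,1]$.

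By (T) and (a), $p\in G_\mu$ exactly when $B(p,\mu)$ contains a point $z\approx x$. By saturation, this holds exactly when, for every $j$, some $z$ with $|z-p|\le\epsilon^{\mu-1/j}$ has $|\tilde\psi_i(z)-\psi_i(x)|\le1/j$ for the first $j$ observables. Membership in $\mathcal O^k$ is also given by countably many internal conditions. This proves (b). It also shows that $G_\mu=\bigcap_{\lambda<\mu'<\mu}G_{\mu'}$, which gives (c) on choosing $\lambda\in(\mu-\delta,\mu)$. ∎

### B.4 Specialization and Beacons

Fix $K$, and $w>0$ with $\omega=v(w)\notin\Gamma$. An *arc* is a point of $\mathcal O^k$ of the form
$$\gamma=\sum_q\gamma_qw^q,$$
where the sum is finite, the exponents $q\ge0$ are rational, and $\gamma_q\in K^k$. An *inner time* is an element $t\ge0$ of $K$ with $v(t)>\omega$, and $\gamma(t)$ is obtained by substituting $t$ for $w$.

Monomials with different exponents have different valuations, and the substitution strictly increases the valuation of each monomial with $q>0$. We call a type *constant* if its coordinates lie in $\Gamma$.

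The next two propositions are the core of the proof. They hold for every $K$, $w$ and $h$.

**Proposition 11 (Specialization).** Let $\gamma$ be an arc and $\mu\in\Gamma\cap[0,1]$. If $c_\gamma(\mu)$ is constant and $\operatorname{ht}B(\gamma,\mu)\le h$, then $c_{\gamma(t)}(\mu)=c_\gamma(\mu)$ for every inner time $t$.

In words, if the surroundings of an arc do not change over some range of scales, then nothing new appears further in.

**Proposition 12 (Beacons).** Let $x\in K^k\cap\mathcal O^k$ and $\sigma\in(0,1)\setminus\Gamma$. Suppose that $\operatorname{ht}B(x,\mu)\le h$ for some $\mu<\sigma$. Then there is an open interval $I\ni\sigma$, on which $c_x$ is affine, such that one of two cases holds. Either no point leaves $x$ at a depth in $I$, or there is a $K$-definable affine function $b(\nu,\rho)=b_\nu(\rho)$ such that, for every $\nu_1\in I$:

(a) some point of $B(x,\nu_1)$ has chain $b_{\nu_1}$ on $I\cap(\nu_1,1)$, and these types have height less than $h$;

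(b) if $q$ leaves $x$ at a depth $\nu\in I$ with $\nu<\nu_1$, then $c_q$ does not coincide with $b_{\nu_1}$ on any open subinterval of $I\cap(\nu_1,1)$.

We prove both by induction on $h$. Proposition 11 is vacuous for $h=-1$.

*Proof of Proposition 12 for $h$, given Proposition 11 for $h-1$.* The breakpoints of $c_x$ lie in $\Gamma$, so $c_x$ is affine near $\sigma$. The set of depths at which some point leaves $x$ is $K$-definable. Near $\sigma$, it therefore contains no depth or every depth. Assume the latter.

The largest height of a germ with which a point leaves $x$ at $\nu$ is a $K$-definable function of $\nu$. So it has a fixed value $h'$ near $\sigma$. By (T), all these germs occur in $B(x,\nu)$. Leaving creates a breakpoint, so $h'<h$.

Take $w>0$ with $v(w)=\sigma$. By (F1), some point of $B(x,\sigma)$ with coordinates in $K'$ leaves $x$ at $\sigma$ with a germ of height $h'$. Since $K'$ and $K$ have the same residue field, we may take this point to be $x+we$ with $e\in K^k$.

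The code of the chain of $x+w'e$ is a $K$-definable function of $w'$. At $w$, its coordinates lie in $\Gamma+\mathbb Q\sigma$. By (G), the code is a fixed affine function of $v(w')$ when $v(w')$ is near $\sigma$. Thus
$$c_{x+w'e}(\rho)=b(v(w'),\rho)$$
for a function $b$ that is semilinear over $\Gamma$.

The only line defined over $\Gamma$ that passes through $(\sigma,\sigma)$ is the diagonal. Take a small interval $I$ with rational endpoints, and consider the triangle $\{(\nu,\rho)\in I^2:\nu<\rho\}$. On it, $b$ is affine, its types have a fixed height, and the equation $b(\nu,\rho)=c_x(\rho)$ holds everywhere or nowhere. Setting $\nu=\sigma$ shows that the height is $h'$ and that the equation holds nowhere. In particular, (a) holds.

*The function $b$ depends on $\nu$.* Otherwise, for $\rho\in\Gamma\cap I$ with $\rho>\sigma$, the arc $x+we$ would have a constant type of height $h'<h$ at depth $\rho$. Proposition 11 with $t=0$ would then give $b(\sigma,\rho)=c_x(\rho)$, which is false. Hence the affine functions $b_\nu$ are pairwise distinct.

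Let $R$ be the set of $(\nu,\nu_1)\in I^2$ such that $b_{\nu_1}$ is the germ at $\nu$ of a point of $B(x,\nu)$. It is semilinear over $\Gamma$. For each $\nu$ there are finitely many germs, and hence finitely many $\nu_1$. So $R$ lies in finitely many lines defined over $\Gamma$. After shrinking $I$, it lies in the diagonal.

Now let $q$ leave $x$ at $\nu<\nu_1$, and suppose that $c_q=b_{\nu_1}$ near some $\rho\in I$ with $\rho>\nu_1$. Then $B(q,\rho)$ has height $h'$, while the germ of $q$ at $\nu$ has height at most $h'$. So $c_q$ has no breakpoint in $(\nu,\rho]$, and its germ at $\nu$ is $b_{\nu_1}$. This puts $(\nu,\nu_1)$ in $R$, a contradiction. ∎

*Proof of Proposition 11 for $h$, given Proposition 12 for $h$ and Proposition 11 for $h-1$.* We correct arcs in the manner of the Newton–Puiseux method.

**Claim.** Let $\nu\in\Gamma\cap[0,1)$. Let $\gamma$ be an arc with $c_\gamma(\nu)$ constant and $\operatorname{ht}B(\gamma,\nu)\le h$, and let $t$ be an inner time. Let $\mathcal A$ be the set of arcs $\gamma'$ with $v(\gamma'-\gamma)>\nu$ and $\gamma'(t)=\gamma(t)$. Then there are $\gamma'\in\mathcal A$ and $\nu'\in\Gamma$ with $\nu'>\nu$ such that $\nu'$ is 1 or a breakpoint of $c_{\gamma'}$, and $c_{\gamma'}(\rho)$ is constant for all $\rho\in\Gamma\cap[\nu,\nu']$.

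The germ $\mathfrak a$ of $\gamma$ at $\nu$ belongs to a finite set determined by $c_\gamma(\nu)$, so it is $K$-definable. All arcs in $\mathcal A$ share it. For a point $q$ with germ $\mathfrak a$ at $\nu$, let $\ell(q)$ be the largest $\rho\le1$ such that $c_q=\mathfrak a$ on $(\nu,\rho)$. This depth is 1 or a breakpoint. By Lemma 10(c), the type $c_q(\rho)$ for $\rho\in(\nu,\ell(q)]$ depends only on $\mathfrak a$ and $\rho$, so it is constant when $\rho\in\Gamma$. It therefore suffices to find $\gamma'\in\mathcal A$ with $\ell(\gamma')\in\Gamma$.

Call the coefficient of $\omega$ in an element of $\Gamma\oplus\mathbb Q\omega$ its *slope*. The set of values of $\ell$ is $K$-definable, so it contains a neighborhood of each of its elements outside $\Gamma$. By (F1),
$$\ell(\gamma')\notin\Gamma\quad\Longrightarrow\quad\text{some }x\in K^k\text{ has germ }\mathfrak a\text{ at }\nu\text{ and }\ell(x)>\ell(\gamma').\tag{4}$$

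*Step 1: for some $\gamma'\in\mathcal A$, the slope of $\ell(\gamma')$ is not positive.* Suppose otherwise, and work over $K'$. Choose $\gamma_0\in\mathcal A$ such that $B=B(\gamma_0,\ell(\gamma_0))$ has the least possible rank. Let $Y\subseteq B$ be the fiber of $\pi$ through $\gamma_0$, and let $z_*\in Y$ be the point from Lemma 8(b). Every $\gamma'\in\mathcal A\cap Y$ has $\ell(\gamma')\ge\ell(\gamma_0)$. By minimality, $B(\gamma',\ell(\gamma'))$ is a full sub-ball of $B$, so
$$v(\gamma'-z_*)\ge\ell(\gamma')\quad\text{for all }\gamma'\in\mathcal A\cap Y.\tag{5}$$

Given $\gamma'\in\mathcal A\cap Y$ and $z\in Y$, we *correct $\gamma'$ towards $z$* as follows. Up to an error of valuation greater than 1, write $z-\gamma'$ as a finite sum of powers of $w$ that vanishes in the coordinates of $\pi$. Let $P$ be the part with positive exponents, and set
$$\gamma''=\gamma'+P-P(t).$$
Then $\gamma''\in\mathcal A\cap Y$. Up to the same error, $z-\gamma''$ has no positive exponents. Hence $v(z-\gamma'')$ exceeds 1 or has non-positive slope. Moreover, if $v(z-\gamma')\le1$ has positive slope, then $v(z-\gamma'')>v(z-\gamma')$.

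Correct $\gamma_0$ towards $z_*$ to obtain $\gamma_1$, and put $\ell_1=\ell(\gamma_1)$. Since $\ell_1$ has positive slope, (5) is strict: $v(\gamma_1-z_*)>\ell_1$.

By (4), Lemma 10(c) and (T), the ball $B(\gamma_1,\ell_1)$ contains a point $z$ with $\ell(z)>\ell_1$. Automorphisms of $B$ preserve chains, so by Lemma 8(a) we may take $z\in Y$. We have $v(z-\gamma_1)=\ell_1$, since a larger value would give $\ell(\gamma_1)>\ell_1$.

Correct $\gamma_1$ towards $z$ to obtain $\gamma_2$. Then $v(\gamma_2-z)>\ell_1$, so $\ell(\gamma_2)>\ell_1$. On the other hand, $v(\gamma_2-z_*)=v(z-\gamma_1)=\ell_1$. This contradicts (5).

*Step 2: for no $\gamma'\in\mathcal A$ is the slope of $\ell(\gamma')$ negative.* Suppose that $\sigma=\ell(\gamma')=\sigma_0-\alpha\omega$, with $\sigma_0\in\Gamma$ and $\alpha>0$. Take $x$ from (4). Then $\gamma'$ leaves $x$ at $\sigma$, and $\operatorname{ht}B(x,\rho)\le h$ for $\rho\in(\nu,\sigma)$. So Proposition 12 provides $I$ and $b$.

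By (G), there is an inner time $t'$ such that $\gamma'(t')$ leaves $x$ at
$$\sigma'=\sigma_0-\alpha v(t')\in I\cap(\nu,\sigma).$$
Choose $\nu_1\in\Gamma\cap(\sigma',\sigma)$. The balls $B(\gamma',\nu_1)$ and $B(x,\nu_1)$ have the same type. By (T) and (F1), the first contains a point over $K'$ with germ $b_{\nu_1}$ at $\nu_1$. Since the residue fields of $K$ and $K'$ agree, we may take this point to be $\gamma'+e$, with $e\in K^k$ and $v(e)\ge\nu_1$.

For $\rho\in\Gamma$ slightly larger than $\nu_1$, the arc $\gamma'+e$ has the constant type $b(\nu_1,\rho)$, of height less than $h$. By Proposition 11 for $h-1$, the point $\gamma'(t')+e$ has the same types, so its germ at $\nu_1$ is $b_{\nu_1}$. But it leaves $x$ at $\sigma'<\nu_1$, because $v(e)>\sigma'$. This contradicts Proposition 12(b), and the Claim follows.

**End of the proof.** Let $\gamma,\mu$ satisfy the hypotheses. Let $t,t'$ be inner times, and let $y\in B(\gamma(t),\mu)\cap K^k$. Start from the arc $\gamma+y-\gamma(t)$ and apply the Claim repeatedly. Each application keeps the earlier breakpoints, so at most $h+1$ applications reach depth 1. We obtain an arc $\gamma'\in B(\gamma,\mu)$ with $\gamma'(t)=y$, whose types are constant at all depths in $\Gamma\cap[\mu,1]$. Also $\gamma'(t')\in B(\gamma(t'),\mu)$.

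We now show by induction on $m$, for all such $\gamma,\mu,t,t'$ at once, that over $K$,
$$B(\gamma(t),\mu)\equiv_mB(\gamma(t'),\mu).$$
For the inductive step, answer the point $y$ by $\gamma'(t')$, and apply the inductive hypothesis to $\gamma'$ at every depth in $\Gamma\cap[\mu,1]$. The other direction follows by exchanging $t$ and $t'$.

For $m=0$, only $\mu=1$ matters, and then $\chi(\gamma)\in\Gamma$. Because $F$ is a polynomial, $F(\gamma)$ is a finite sum of non-negative powers of $w$. Either all its terms have valuation at least 1, or its constant term dominates. In both cases $\chi(\gamma(t))=\chi(\gamma)$ for every inner time $t$.

By (F1), the type $c_{\gamma(t)}(\mu)$ is therefore independent of $t$. By (G), it equals $c_\gamma(\mu)$ when $v(t)$ is close to $\omega$. ∎

### B.5 Construction of the Search

We prove two statements by induction on $h$. Each is asserted for every rational $\lambda\in(0,1)$, every $\lambda$-observable $\psi$ and every $\delta>0$.

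**Find$(h)$.** Let $\operatorname{ht}B(x,\lambda)\le h$, let $\lambda'\in[\lambda,1)$ be rational, and let $p$ be a handle with $v(p-x)>\lambda'$. Then some search of cost at most $\delta$ and reach at least $\lambda'$ outputs, from $p$, a handle $q$ with $\psi(q)>\psi(x)-\delta$.

**Measure$(h)$.** Let $\mathcal P$ be an internal set of handles with $\operatorname{ht}B(p,\lambda)\le h$ for all $p\in\mathcal P$. Then some score of cost at most $\delta$ and reach at least $\lambda$ is within $\delta$ of $\psi$ on $\mathcal P$.

Both are vacuous for $h=-1$.

**Lemma 13.** Find$(h)$ implies Measure$(h)$.

*Proof.* We induct on the construction of the observable. Only $\Diamond\psi$ needs an argument. Take a rational grid $\lambda=\lambda_0<\dots<\lambda_J=1$ of mesh at most $\delta$.

For each $j<J$, Find$(h)$ and (U) give a search $S_j$ of cost at most $\delta$ and reach at least $\lambda_j$ with the following property. From every $p\in\mathcal P$, it outputs a handle $q$ with
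$$\tilde\psi(q)\ge\sup\{\tilde\psi(x):|x-p|\le\epsilon^{\lambda_{j+1}}\}-2\delta.$$
By (3), all outputs of $S_j$ from $p$ lie in $B(p,\lambda_j)$. The outputs for all $p$ and $j$ form an internal set that satisfies the height bound. So there is a score $E$, of cost at most $\delta$ and reach at least $\lambda$, that is within $\delta$ of $\psi$ on this set. Consider the score
$$\max_{j<J}\ \max_{q\in S_j(p)}\ \min\{E(q)_+,\ \lambda_j-\lambda\}.$$
It has cost at most $2\delta$, and it exceeds $\Diamond\psi(p)$ by at most $\delta$.

For the lower bound, take a point $q$ in the definition of $\Diamond\psi(p)$, and put $\nu=\min\{v(q-p),1\}$. If $\nu\le\lambda_1$, then $q$ contributes at most $\delta$. Otherwise, take the largest $j$ with $\lambda_{j+1}<\nu$. Then $q$ lies in the supremum that defines $S_j$, and $\lambda_j\ge\nu-2\delta$. So the error is less than $4\delta$. Since $\delta$ is arbitrary, the lemma follows. ∎

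**Lemma 14.** Measure$(h-1)$ implies Find$(h)$.

*Proof.* Fix $x,\lambda,\psi,\lambda',\delta$, and let $G_\mu$ be as in Lemma 10. Say that a search *succeeds* if it outputs a handle $q$ with $\tilde\psi(q)>\psi(x)-\delta/2$. For $\mu\in(\lambda',1]$, let $\kappa(\mu)$ be the infimum of the costs of searches of reach at least $\lambda'$ that succeed from every handle in $G_\mu$. It suffices to prove that $\kappa=0$.

The function $\kappa$ is non-increasing, and $\kappa(1)=0$ by Lemma 10(a). Let $\mu<\mu'$, and take rationals $\lambda_1\in(\lambda',\mu)$ and $\lambda_2\in[\mu',1]$. By (T) and (3), the list $N_{\lambda_1,\lambda_2}(p)$ meets $G_{\mu'}$ for every handle $p\in G_\mu$. Hence $\kappa(\mu)\le\kappa(\mu')+k(\mu'-\mu)$, so $\kappa$ is Lipschitz.

Choose $K$ to contain the coordinates of $x$. Let $\sigma\in(\lambda',1)\setminus\Gamma$, and take $I\subseteq(\lambda',1)$ from Proposition 12. We claim that
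$$\kappa(\mu)\le\max\{\kappa(\sigma),\ k(\sigma-\mu)\}\qquad\text{for }\mu\in I,\ \mu<\sigma.\tag{6}$$
If no point leaves $x$ in $I$, then $G_\mu=G_\sigma$ by Lemma 10(c), and (6) is clear.

Otherwise, fix a handle $p\in G_\mu$, and a search $S$ of reach at least $\lambda'$ that succeeds on $G_\sigma$. Choose rationals $\lambda_1,\lambda_2,\lambda_3\in I$ with $\lambda_1<\mu$ and $\sigma<\lambda_2<\lambda_3$. By Proposition 12(a), (T) and (3), the list $N_{\lambda_1,\lambda_3}(p)$ contains a handle $q^*\in G_\sigma$ whose chain equals $b_\sigma$ on $(\sigma,\lambda_3]$.

Let $\mathcal P$ be the internal set of members of this list from which $S$ fails. Each $q\in\mathcal P$ lies in $G_{\lambda_1}\setminus G_\sigma$, so by Lemma 10(c) it leaves $x$ at a depth in $[\lambda_1,\sigma)$. By Proposition 12(b) and Lemma 10(a), some $\lambda_2$-observable distinguishes $q$ from $q^*$.

By saturation, finitely many observables $\psi_i$ distinguish all of $\mathcal P$ from $q^*$ with a uniform margin. Choose rationals $a_i$ close enough to $\psi_i(q^*)$. Then the observable $\psi'=-\max_i|\psi_i-a_i|$ is larger at $q^*$ than anywhere on $\mathcal P$, by a fixed positive amount.

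Every $q\in\mathcal P$ has a breakpoint in $[\lambda_1,\sigma)$, and $\operatorname{ht}B(q,\rho)\le h$ for $\rho\in(\lambda,\lambda_1)$. Therefore $\operatorname{ht}B(q,\lambda_2)<h$. The same holds for $q^*$ by Proposition 12(a).

Apply Measure$(h-1)$ to $\psi'$ on $\mathcal P\cup\{q^*\}$. It gives a score $E$, of arbitrarily small cost and of reach at least $\lambda_2$, that ranks $q^*$ above all of $\mathcal P$. Consequently, $\operatorname{best}(N_{\lambda_1,\lambda_3},E)$ returns a handle outside $\mathcal P$, and $S$ succeeds from that handle.

Only one handle is passed to $S$, so the combined search has cost at most
$$\max\{k(\lambda_3-\lambda_1)+\operatorname{cost}E,\ \operatorname{cost}S\}.$$
Letting $\lambda_1\to\mu$ and $\lambda_3\to\sigma$, and applying (U), we obtain (6).

By (6), $\kappa$ is constant on a left neighborhood of each $\sigma\notin\Gamma$ with $\kappa(\sigma)>0$. Where $\kappa=0$, it is at its minimum. Since $\Gamma$ is countable, the Lipschitz function $\kappa$ has derivative zero almost everywhere. Thus $\kappa\equiv\kappa(1)=0$. ∎

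*Proof of Theorem 5.* Heights are bounded, so Lemmas 13 and 14 give Find with no restriction on the height. The limit instance has a point $x$ with $|x|\le1$ and $\chi(x)=1$.

Choose a positive rational $\lambda<\eta/(4k)$. By (B3), the list $N_{0,2\lambda}(p_0)$ contains a handle $p$ with $v(p-x)\ge2\lambda$. Apply Find with $\psi=\chi$, $\lambda'=\lambda$ and $\delta=\eta/3$, and run the resulting search from every member of the list.

The composition has cost less than $\eta$. It outputs a handle $q$ with $\chi(q)>1-\eta$, so $|F(u(q))|<\epsilon^{1-\eta}$. This contradicts the construction in B.1, in which every search of cost less than $\eta$ fails. ∎
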